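# The Exact Detection Boundary for Structural Breaks under Nonstationary Gaussian Noise with Bounded Variance Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of kinks and jumps in a piecewise linear signal when the Gaussian noise is nonstationary and its covariance is unknown. The only restriction is that the variance of a linear filter of the twice-differenced noise cannot fall faster than a given exponential rate $\rho$. This allows arbitrary autocorrelation, unit roots and abrupt increases in volatility. We construct a smoothing and testing procedure that controls the false discovery rate (FDR) in finite samples for every such noise and every signal. We then determine, with the exact constant, which breaks can be found under this guarantee. The boundary is asymptotic, with $\rho\to0$, and concerns sparse, separated breaks near which the noise is bounded by a power-law spectrum. It is given by one explicit integral. Above it, our procedure has power tending to one without knowing the spectrum or the breaks. Below it, every valid procedure reporting separated points has worst-case power asymptotically at most the nominal level. In locally white noise the evidence carried by a jump is linear in its size, and that carried by a kink grows as the square root of the slope change.

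## 1. Introduction

Consider the observations
$$
y_t=\mu_t+z_t,\qquad t=0,1,\dots,L+1,
$$
where $\mu$ is piecewise linear and $z$ is centered Gaussian noise. There is a *break* at $v$ if the line followed up to time $v$ is replaced by another from time $v+1$. Its *size* is $(a,\kappa)$, where $a$ is the difference of the two lines at $v+\frac12$ and $\kappa$ is the difference of their slopes. If the lines meet in $[v,v+1]$, that is, if $|a|\le|\kappa|/2$, the break is of Type I (a kink). Otherwise it is of Type II (a jump).

He, Cheng and Zhao (2023) detect both types by testing the local extrema of smoothed derivatives of $y$, building on Schwartzman, Gavrilov and Adler (2011). They prove asymptotic FDR control and power consistency when the noise is stationary with known parameters and the breaks grow without bound. They leave three questions open: nonstationary Gaussian noise, the choice of bandwidth, and jumps with a moderate ratio $\kappa/a$.

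The first question is fundamental, because a single series does not reveal a time-varying covariance, and a burst of noise can look like a break. Some restriction is unavoidable. Indeed, a break multiplied by an $N(0,s^2)$ variable is itself centered Gaussian noise. A level-$\alpha$ test valid for all covariances therefore has average power at most $\alpha$ against such breaks, however large $s$ is. We impose the following restriction.

**Definition 1.** A centered Gaussian vector $(\zeta_t)$, indexed by an interval of integers, belongs to $\mathcal N(\rho)$ if
$$
\operatorname{Var}\Big(\sum_t c_t\zeta_{t+1}\Big)\ \ge\ e^{-\rho}\operatorname{Var}\Big(\sum_t c_t\zeta_t\Big)
$$
for all finitely supported $c$ for which both sides are defined.

Thus volatility may rise in any manner, but takes time to subside. Throughout, $\rho\in(0,1]$ is given, and the *model* consists of all piecewise linear $\mu$ and all $z$ whose second differences belong to $\mathcal N(\rho)$.

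Most finite-sample guarantees for multiple change points assume independent errors. Pein, Sieling and Munk (2017) let the variance change together with the mean. Fryzlewicz (2024) treats linear models, with extensions to heterogeneous and autoregressive errors. Davis and Walther (2026) obtain finite-sample FDR control for independent observations, with the optimal constant for Gaussian mean shifts in certain regimes. For dependent errors, Dette, Eckle and Vetter (2020) give asymptotic guarantees under stationarity, and Zhou (2013) and Wu and Zhou (2024) do so under piecewise local stationarity. These results require weak dependence. Keshavarz, Scott and Nguyen (2018) study optimal rates for one mean shift in a Gaussian process. Pötscher and Preinerstorfer (2019) show that many autocorrelation-robust trend tests have size one even over small stationary classes. The confusion between breaks and persistent noise is a theme of Perron (1989).

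The contributions of this paper are the following.

1. We prove an exponential inequality that holds on all of $\mathcal N(0)$, with no mixing condition (Theorem 1).
2. We deduce finite-sample FDR control over the whole model, with no condition on the number, size or spacing of the breaks (Theorem 2).
3. Under conditions (C1) and (C2) below, we find the exact detection boundary (Theorem 3). One procedure attains it, and that procedure selects its own bandwidths. Under local short or long memory, the result covers every ratio $\kappa/a$.
4. In the corresponding single-break problem, we find the best possible exponent of a p-value (Theorem 4).

Section 2 sets out the framework. Section 3 gives the algorithm and the theorems. Section 4 discusses their limits. Proofs are in the Appendix.

## 2. The detection framework

### 2.1 The noise and the signal

We write $\hat k(\omega)=\sum_tk_te^{-\mathrm it\omega}$. A spectral density $f$ corresponds to the autocovariances $(2\pi)^{-1}\int_{-\pi}^\pi f(\omega)e^{\mathrm it\omega}d\omega$. Inequalities between symmetric matrices refer to the positive semidefinite order.

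**Lemma 1.** *The class $\mathcal N(\rho)$ contains every centered stationary Gaussian sequence. It contains $\theta*(\sigma Z)$ whenever $Z$ is standard Gaussian white noise, $\theta\in\ell^2$, and $\sigma$ is bounded with $\sigma_{t+1}^2\ge e^{-\rho}\sigma_t^2$. It is closed under independent sums and finite linear filters.*

The second assertion follows by comparing $\sum_s\sigma_{s+1}^2(\sum_tc_t\theta_{t-s})^2$ with $\sum_s\sigma_s^2(\sum_tc_t\theta_{t-s})^2$. The others are immediate.

Filtered heteroscedastic noise is the usual model of nonstationary volatility (Cavaliere and Taylor, 2007). Sums of such sequences let the shape of the spectrum change as well. The noise $z$ may also be a single or double cumulative sum of any of these.

Let $x_t=y_{t+1}-2y_t+y_{t-1}$ and $\zeta_t=z_{t+1}-2z_t+z_{t-1}$ for $1\le t\le L$. A break at $v$ adds to $x$ the pulse $p_{t-v}$, where
$$
p_0=\frac\kappa2+a,\qquad p_1=\frac\kappa2-a,\qquad |\hat p(\omega)|^2=4a^2\sin^2\frac\omega2+\kappa^2\cos^2\frac\omega2 ,
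$$
and $p$ vanishes elsewhere. Away from the pulses, $x=\zeta$.

### 2.2 The kernel smoothed data

Let $w$ be the cubic B-spline on $[-2,2]$, with Fourier transform $\hat w(\nu)=\{\sin(\nu/2)/(\nu/2)\}^4$. For a location $t$ and an integer bandwidth $\gamma\le1/\rho$, put $r=\rho\gamma$ and
$$
\xi_i=\sum_sw\Big(i+\frac{t-s}{\gamma}\Big)x_s,\qquad Y_i=e^{ri/2}\xi_i . \tag{1}
$$
Thus $\xi_i$ is a smoothed second derivative of $y$ at $t+i\gamma$. On a stretch without breaks, $\gamma$ applications of Definition 1 give $\xi\in\mathcal N(r)$, and hence $Y\in\mathcal N(0)$.

### 2.3 Main ideas

The following calculation motivates the boundary and is not part of the proofs. Suppose that $\zeta$ has spectral density $f$ near a break. To imitate the break, multiply the noise variance at frequency $\omega$ by $e^u$ at time $v$. The multiplier cannot return to one faster than $e^{u-\rho(t-v)}$, so the quiet data after the break count against the imitation. The Kullback–Leibler cost, per unit of $d\omega/2\pi$, is
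$$
\frac12\Big\{e^{-u}\frac{|\hat p|^2}{f}+\frac1\rho\int_0^u(\tau-1+e^{-\tau})\,d\tau\Big\}.
$$
Put $\psi(u)=(u-1)e^u+1$, an increasing bijection of $[0,\infty)$. The cost is smallest when $\psi(u)=\rho|\hat p|^2/f$, and it then equals $u^2/(4\rho)$. We therefore define the *information* of the break as
$$
\boxed{\ \mathcal I(a,\kappa)=\frac1{8\pi\rho}\int_{-\pi}^{\pi}\Big[\psi^{-1}\Big(\frac{\rho|\hat p(\omega)|^2}{f(\omega)}\Big)\Big]^2d\omega .\ } \tag{2}
$$

The main difficulty is to show that nothing in $\mathcal N(\rho)$ imitates the break better. A general member of this class has no spectrum and may correlate different frequencies and distant times. Mixtures of members must also be ruled out. Theorem 1 does both, by reducing the worst case to one scalar optimization for each frequency.

## 3. Multiple change point detection under nonstationary noise

### 3.1 P-value calculation

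Let $k_1,\dots,k_B$ be real filters supported in $[-q,q]$. Let $m,n_1,\dots,n_B$ be positive integers and let $\lambda\ge1$. Define
$$
U=\lambda(k_1*Y)_0,\qquad Q=\sum_{l=1}^B\ \sum_{t=-m}^{mn_l-1}(k_l*Y)_t^2,\qquad W^{(i)}=\sum_{l:\,n_l\ge i}|\hat k_l|^2 .
$$
Here $U$ is the height of a filtered peak, and $Q$ measures the activity around and after it. With $N=m+2q$, set
$$
\Psi=\frac{2q\lambda^2}{m}+\frac12\sum_{\omega}\ \sup_{g\ge0}\Big\{\frac{\lambda^2|\hat k_1(\omega)|^2g}{m\{1+W^{(1)}(\omega)g\}}-\sum_{i\ge1}\log\{1+W^{(i)}(\omega)g\}\Big\},
$$
where $\omega$ runs over $2\pi j/N$, $0\le j<N$. Note that $0\le\Psi<\infty$.

**Theorem 1.** *For every $Y\in\mathcal N(0)$, $\ \mathbb E\exp(U-Q/2)\le e^{\Psi}$.*

The statistic has the form familiar from self-normalized martingales (de la Peña, Klass and Lai, 2004), although there is no martingale here. The proof compares an estimation error with a mutual information, in the spirit of Duncan (1970). The next lemma removes the unknown scale of the noise.

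**Lemma 2.** *Let $T=\sup_{d\in\mathbb Z}\exp(2^dU-4^dQ/2-\Psi)$. Put*
$$
P=\min\Big\{1,\ \frac{7+2\log_2(\lambda T)}{T}\Big\}\quad\text{if }T\ge e,
$$
*and $P=1$ otherwise. Let $E=2/\{P(2-\log P)^2\}$. For every $Y\in\mathcal N(0)$, $P$ is a valid p-value and $\mathbb EE\le1$.*

### 3.2 Error and power definitions

Fix an integer location tolerance $b$. A *procedure* reports a set of points that are more than $b/2$ apart. The separation prevents one break from being counted many times.

As in He, Cheng and Zhao (2023), a reported point is *false* if there is no break within distance $b$ of it. A break is *detected* if some reported point is within distance $b$ of it. If $R$ points are reported and $V$ are false, then $\mathrm{FDR}=\mathbb E\{V/(R\vee1)\}$. The *power* is the expected fraction of breaks detected.

### 3.3 The algorithm and finite-sample FDR control

A *design* consists of finitely many finite filters $k_l$ with rational coefficients, rational durations $\tau_l>0$, and an integer $\lambda_0\ge1$. Enumerate the designs by $j=1,2,\dots$. At bandwidth $\gamma$, a design is used with
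$$
r=\rho\gamma,\qquad m=\lceil r^{-1/2}\rceil,\qquad n_l=\lceil\tau_l/(rm)\rceil,\qquad \lambda=\lambda_0r^{-1/2}.
$$

**Algorithm 1.**

1. *Candidates.* A candidate $c=(j,\gamma,t)$ consists of a design, a power of two $\gamma\in[1,1/\rho]$, and a location $t\in\gamma\mathbb Z\cap[1,L]$. Keep it if all the $x_s$ needed for its $U$ and $Q$ satisfy $1\le s\le L$ and $|s-t|<b$.
2. *Smoothing and p-values.* Compute $Y$ from (1), and then $E_c$ from Lemma 2.
3. *Weights.* With $n=1+\lfloor\log_2(1/r)\rfloor$, let $\pi_c=\gamma/\{Lj(j+1)n(n+1)\}$. These weights sum to at most one.
4. *Multiple testing.* Call a set $\mathcal R$ of candidates *admissible* if its locations are more than $b/2$ apart and $\pi_cE_c\ge1/(\alpha|\mathcal R|)$ for all $c\in\mathcal R$. Report the locations of a largest admissible set, breaking ties by a fixed rule.

Step 4 is a weighted e-BH rule (Wang and Ramdas, 2022), in the self-consistent form of Blanchard and Roquain (2008). One may use only the first $j_0$ designs. FDR control is then unaffected, and the power results hold whenever $j_0\to\infty$.

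**Theorem 2.** *For every $L$, $b$ and $\alpha\in(0,1)$, Algorithm 1 has $\mathrm{FDR}\le\alpha$ throughout the model.*

### 3.4 The detection boundary

Power depends on the noise near the breaks. We describe it by a fixed spectral density $f$, which the algorithm does not know.

**(C1)** $f(\omega)=|\omega|^\beta f_0(\omega)$ on $[-\pi,\pi]$, where $1<\beta\le5$ and $f_0$ is even, bounded between positive constants, and continuous at $0$. If $\beta\le3$, only Type I breaks are considered.

Since $f$ refers to second differences, $\beta=4$ corresponds to short memory in $z$, $3<\beta<4$ to long memory, and $\beta=2$ to a unit root.

Let $\Sigma_f$ be the covariance matrix of $2b+1$ consecutive terms with spectral density $f$. Call a break at $v$ *regular* if $b<v\le L-b$, there is no other break within distance $2b$, and
$$
\operatorname{Cov}\big((\zeta_t)_{|t-v|\le b}\big)\le\Sigma_f .
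$$
The noise need not be stationary near a regular break, and its level elsewhere is unrestricted.

Limits are taken along sequences in which $L$, $b$, $\rho$ and the breaks may all vary. We say that a sequence $D$ satisfies (C2) if

**(C2)** $D\to\infty$, $\ \rho D\to0$, $\ b\rho\to\infty$, and $\log(b\rho)=o(D)$.

So the tolerance is somewhat longer than the time $1/\rho$ over which volatility subsides.

**Theorem 3.** *Fix $\alpha,\varepsilon\in(0,1)$. Assume (C1), and suppose that $\Lambda=\log\{L/(Jb)\}$ satisfies (C2). Consider the laws in the model that have exactly $J\ge1$ breaks, all regular.*

*(i) The power of Algorithm 1 tends to one, uniformly over those laws in which every break has $\mathcal I(a,\kappa)\ge(1+\varepsilon)\Lambda$.*

*(ii) Let $(a,\kappa)\ne0$ satisfy $\mathcal I(a,\kappa)\le(1-\varepsilon)\Lambda$. Every procedure with $\mathrm{FDR}\le\alpha$ throughout the model satisfies*
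$$
\limsup\ \inf\ \mathrm{Power}\le\alpha ,
$$
*where the infimum is over those laws in which all breaks have size $(a,\kappa)$. The procedure may be randomized and may depend on $f$, $a$, $\kappa$ and $J$.*

For one break, $\mathcal I$ is the best achievable value of $-\log(\text{p-value})$, to first order. The loss occurs even when the actual noise is stationary.

**Theorem 4.** *Let $L=2b+1$. Consider tests based on $x$ of the hypothesis that there is no break and $\zeta\in\mathcal N(\rho)$. Under the alternative, let there be one break at $b+1$, and let $\zeta$ be stationary with density $f$. Assume (C1), suppose that $\mathcal I=\mathcal I(a,\kappa)$ satisfies (C2), and fix $\varepsilon\in(0,1)$. The level $\alpha$ may vary.*

*(i) The test that rejects when Algorithm 1 reports a point has level $\alpha$. Its power tends to one if $\log(1/\alpha)\le(1-\varepsilon)\mathcal I$.*

*(ii) If $\log(1/\alpha)\ge(1+\varepsilon)\mathcal I$, the power of every level-$\alpha$ test tends to zero.*

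Both theorems follow from two propositions. The first extracts the information from a break. The second constructs the burst of noise that imitates it.

**Proposition 1.** *Assume (C1) and (C2), and fix $\varepsilon\in(0,1)$. Consider a regular break at $v$ with $\mathcal I(a,\kappa)\ge D$. With probability tending to one, uniformly over such breaks, some candidate $c$ located within $b/2$ of $v$ has*
$$
\pi_cE_c\ge (b/L)\,e^{(1-\varepsilon)D}.
$$

**Proposition 2.** *Assume (C1) and (C2) with $D=\mathcal I(a,\kappa)$. Fix $\varepsilon\in(0,1)$ and put $d=\lceil b(b\rho D)^3\rceil$. Eventually there are independent centered Gaussian sequences $\zeta^0$ and $\zeta^1$ on $\mathbb Z$, with $\zeta^0$ stationary, that have the following properties.*

*(a) Add to $\zeta^0$ independent copies of $\zeta^1$, translated by finitely many distinct multiples of $d$. The sum belongs to $\mathcal N(\rho)$.*

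*(b) If none of these multiples is zero, the covariance of the sum on $\{|t|\le b\}$ is at most $\Sigma_f$.*

*(c) For every measurable $\phi$ with values in $[0,1]$,*
$$
\mathbb E\phi(\zeta^0+p)\le e^{(1+\varepsilon)D}\,\mathbb E\phi(\zeta^0+\zeta^1)+\frac{12}{\varepsilon^2D}.
$$

### 3.5 Optimal bandwidth and locally white noise

**Lemma 3.** *Assume (C1), $\mathcal I\to\infty$ and $\rho\mathcal I\to0$. Every subsequence has a further subsequence along which there are powers of two $\gamma_*\to\infty$ with*
$$
a\rho^{1/2}\gamma_*^{\beta/2-1}\to\bar a,\qquad \kappa\rho^{1/2}\gamma_*^{\beta/2}\to\bar\kappa,
$$
*where $\bar a=0$ if $\beta\le3$, and*
$$
\rho\gamma_*\mathcal I\to I_*:=\frac1{8\pi}\int_{\mathbb R}[\psi^{-1}(s_*(\nu))]^2d\nu\in(0,\infty),\qquad s_*(\nu)=\frac{\bar a^2\nu^2+\bar\kappa^2}{f_0(0)|\nu|^\beta}.
$$

At the boundary, the relevant bandwidth is therefore of order $1/(\rho\Lambda)$, whatever the ratio $\kappa/a$.

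Suppose now that near the breaks the $z_t$ are independent with variances at most $\sigma^2$. We may take $f=16\sigma^2\sin^4(\omega/2)$. In the regime of Lemma 3, integration over the level sets of $s_*$ gives
$$
\mathcal I(a,0)\sim c_2\frac{|a|}{\sigma\rho^{1/2}},\qquad \mathcal I(0,\kappa)\sim c_4\frac{|\kappa|^{1/2}}{\sigma^{1/2}\rho^{3/4}},\qquad c_k=\frac1{2\pi}\int_0^\infty\frac{u\,du}{\psi(u)^{1/k}} .
$$
Numerically, $c_2\approx0.59$ and $c_4\approx1.8$. The critical jump and the critical kink are thus
$$
|a|=\frac{\sigma\rho^{1/2}}{c_2}\log\frac L{Jb},\qquad |\kappa|=\frac{\sigma\rho^{3/2}}{c_4^2}\log^2\frac L{Jb}.
$$
With a known covariance, by contrast, the Kullback–Leibler information is quadratic in $(a,\kappa)$.

## 4. Discussion

### 4.1 The decay rate

The rate $\rho$ is an assumption and is not estimated. The classes $\mathcal N(\rho)$ increase with $\rho$, so a value that is too large preserves FDR control. Formula (2) gives its cost in power.

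Abrupt falls in volatility are excluded. By reversing time one can allow them and limit the rises instead. If both rises and falls are limited, Theorems 2 and 3(i) still apply. Our lower bound uses an abrupt rise, however, so it does not determine the constant for that smaller class.

### 4.2 Remaining questions

The optimality is first order. We have not tuned the designs or studied their numerical performance. The algorithm locates breaks only to the tolerance $b$ and does not classify them by type. For jumps in noise with $\beta\le3$, FDR control holds, but we have not determined the boundary.

## Appendix: Proofs

Below, $C$ denotes constants that do not change along the sequence.

### A.1 Proof of Theorem 1

Introduce auxiliary observations $O_{l,t}=(k_l*Y)_t+Z_{l,t}$ for $-m\le t<mn_l$, where the $Z_{l,t}$ are independent standard normals, independent of $Y$. Tilting the law of $Y$ by $e^{-Q/2}$ gives the centered Gaussian law with covariance $\operatorname{Cov}(Y\mid O)$. The normalizing constant is $\det\operatorname{Cov}(O)^{-1/2}$. Hence
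$$
2\log\mathbb Ee^{U-Q/2}=\operatorname{Var}(U\mid O)-\log\det\operatorname{Cov}(O). \tag{3}
$$

*Step 1: monotonicity.* For $-m\le j\le m(\max_ln_l-1)$, let $G_j$ be the conditional covariance of $Y^{(j)}=(Y_{j-q},\dots,Y_{j+m-1+q})$ given all $O_{l,t}$ with $t\ge j+m$. Then
$$
c^\top G_jc=\min_\theta\Big\{\operatorname{Var}\Big(c^\top Y^{(j)}-\sum\theta_{l,t}(k_l*Y)_t\Big)+\|\theta\|^2\Big\},
$$
where $\theta$ is supported on $j+m\le t<mn_l$. Take a minimizer for $j+1$ and shift it back by one step. The shifted vector is allowed for $j$. Since $Y\in\mathcal N(0)$, the shift does not increase the variance. Thus $G_j\le G_{j+1}$. Write $G=G_0$.

*Step 2: reduction to one block.* Let $K_l$ be the $m\times N$ matrix that maps $Y^{(j)}$ to $((k_l*Y)_t)_{j\le t<j+m}$. Put $A_i=\sum_{l:n_l\ge i}K_l^\top K_l$.

Factor $\det\operatorname{Cov}(O)$ over blocks of $m$ times, conditioning each block on all later ones. The factor for the block $[-m,0)$ is at least one. Therefore
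$$
\log\det\operatorname{Cov}(O)\ge\sum_{i\ge1}\log\det(I+A_iG_{(i-1)m})\ge\sum_{i\ge1}\log\det(I+A_iG). \tag{4}
$$

Let $\Pi(G)=G(I+A_1G)^{-1}$. This is the posterior covariance of an $N(0,G)$ vector after all its images under the $K_l$ are observed with unit noise. It is increasing in $G$.

For $0\le s<m$, every filter is observed throughout $[-s,m-s)$, and time $0$ is position $s$ of this block. Discarding the observations before $-s$ gives
$$
\operatorname{Var}(U\mid O)\le\lambda^2\{K_1\Pi(G_{-s})K_1^\top\}_{ss}\le\lambda^2\{K_1\Pi(G)K_1^\top\}_{ss}.
$$
Averaging over $s$,
$$
\operatorname{Var}(U\mid O)\le\frac{\lambda^2}m\operatorname{tr}\{K_1\Pi(G)K_1^\top\}. \tag{5}
$$

*Step 3: removing the edges.* Let $G'\le G$ be the covariance obtained from $G$ by conditioning on the first $2q$ and last $2q$ coordinates. Then $\Pi(G')$ is obtained from $\Pi(G)$ by the same conditioning. So $\Pi(G)-\Pi(G')$ is positive semidefinite of rank at most $4q$. Also $K_1\Pi(G)K_1^\top\le I$. Replacing $G$ by $G'$ therefore lowers the trace in (5) by at most $4q$, and it does not increase the right side of (4).

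On vectors that vanish in these edge coordinates, $K_l^\top K_l$ defines the same quadratic form as the $N\times N$ circulant with eigenvalues $|\hat k_l(\omega)|^2$. After passing to $G'$, we may thus replace every $K_l^\top K_l$ by this circulant.

In the Fourier basis we now have $A_i=\operatorname{diag}(W^{(i)})$. Put $H=(\lambda^2/m)\operatorname{diag}(|\hat k_1|^2)$. The right side of (3) is at most $4q\lambda^2/m+F(G')$, where
$$
F(G')=\operatorname{tr}\{HG'(I+A_1G')^{-1}\}-\sum_i\log\det(I+A_iG').
$$

*Step 4: the worst matrix is diagonal.* By continuity we may assume $G'>0$. In the trace term only, replace $A_1$ by $A_0=A_1+\delta I$ with $\delta>0$, and call the result $F_\delta$.

Use $\Pi=(G'^{-1}+A_0)^{-1}$ as the variable. It ranges over the convex set $0<\Pi<A_0^{-1}$, and the trace term is linear in it. Put $X=A_0^{-1}-\Pi$ and $M_i=(A_0-A_i)^{-1}-A_0^{-1}\ge0$. Then
$$
\begin{aligned}
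\log\det(I+A_iG')&=\text{const}+\log\det(X+M_i)-\log\det X\\
&=\text{const}+\int_0^1\operatorname{tr}\{M_i(X+sM_i)^{-1}\}\,ds .
\end{aligned}
$$
This is convex in $\Pi$, because matrix inversion is convex. (This is the convexity of mutual information in the noise covariance; see Diggavi and Cover, 2001.)

So $F_\delta$ is concave in $\Pi$. It is also invariant under conjugation of $\Pi$ by diagonal sign matrices. Averaging over these shows that $F_\delta$ does not decrease when $\Pi$ is replaced by its diagonal. A diagonal $\Pi$ corresponds to a diagonal $G'$, for which $F_\delta$ is at most the sum of the suprema in $\Psi$. Letting $\delta\to0$ shows that (3) is at most $2\Psi$. ∎

### A.2 Proofs of Lemma 2 and Theorem 2

Let $T_d=\exp(2^dU-4^dQ/2-\Psi)$ and $\sigma_d^2=4^d\,\mathbb EQ$. The case $\mathbb EQ=0$ is trivial. Fix $s\ge e$ and note that $U^2\le\lambda^2Q$. We have three bounds on $\mathbb P(T_d\ge s)$.

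- Theorem 1, applied to $2^dY$, gives the bound $1/s$.
- The event forces $2^dU\ge1$. Markov's inequality gives the bound $\lambda\sigma_d$.
- The event forces $4^dQ\le4\lambda^2$. A nonnegative Gaussian quadratic form satisfies $\mathbb Ee^{-\theta Q}\le(1+2\theta\,\mathbb EQ)^{-1/2}$, and hence $\mathbb P(Q\le\delta\,\mathbb EQ)\le\sqrt{e\delta}$. This gives the bound $4\lambda/\sigma_d$.

The indices with $\sigma_d\le1/(\lambda s)$ contribute at most $2/s$ in total, and so do those with $\sigma_d\ge4\lambda s$. At most $3+2\log_2(\lambda s)$ indices remain. The supremum $T$ is attained when it exceeds one, so
$$
\mathbb P(T\ge s)\le\{7+2\log_2(\lambda s)\}/s .
$$
The right side is continuous and decreasing on $[e,\infty)$, so $P$ is a valid p-value. The function $2/\{u(2-\log u)^2\}$ is decreasing on $(0,1]$ and has integral one. Hence $\mathbb EE\le1$; this is the calibration of Vovk and Wang (2021). Lemma 2 is proved.

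If the location of a candidate $c$ is false, its data contain no pulse, so $\mathbb EE_c\le1$. Each selected candidate satisfies $1/R\le\alpha\pi_cE_c$. Therefore
$$
\frac V{R\vee1}\le\alpha\sum_{c\text{ false}}\pi_cE_c .
$$
Taking expectations proves Theorem 2. ∎

### A.3 Proof of Lemma 3

Let $n(\gamma)=\rho(a^2\gamma^{\beta-2}+\kappa^2\gamma^\beta)$ if $\beta>3$, and $n(\gamma)=\rho\kappa^2\gamma^\beta$ otherwise. Choose $\gamma_*\in2^{\mathbb Z}$ with $1\le n(\gamma_*)<2^\beta$.

If $\gamma_*$ were bounded above along a subsequence, then $\rho|\hat p|^2/f$ would be bounded below on $[1,2]$. This contradicts $\rho\mathcal I\to0$. So $\gamma_*\to\infty$, and the limits $(\bar a,\bar\kappa)\ne0$ exist along a subsequence. For Type I breaks, $|a|\le|\kappa|/2$ forces $\bar a=0$.

At $\omega=\nu/\gamma_*$, the ratio $\rho|\hat p|^2/f$ converges to $s_*(\nu)$ and satisfies
$$
\rho|\hat p|^2/f\le C|\nu|^{-\beta}\big(1+\nu^2\mathbf 1_{\{\beta>3\}}\big). \tag{6}
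$$
We have $[\psi^{-1}(s)]^2\le2s$, and $\psi^{-1}(s)=O(\log s)$ as $s\to\infty$. Dominated convergence completes the proof. ∎

### A.4 Proof of Proposition 1

It suffices to prove the claim along a subsequence of an arbitrary sequence of regular breaks. Write the size as $\varsigma\cdot(a,\kappa)$, with $\varsigma\ge1$ and $\mathcal I(a,\kappa)=D$. Then $x/\varsigma$ has a break of size $(a,\kappa)$, and its local noise covariance is still at most $\Sigma_f$. Apply Lemma 3 to $(a,\kappa)$.

*Step 1: the smoothed problem.* Take $\gamma=\gamma_*/M$, where $M$ is a fixed power of two to be chosen. Then $r=\rho\gamma\sim I_*/(MD)\to0$. Let $t$ be the first multiple of $\gamma$ with $t\ge v$. Choose $d\in\mathbb Z$ with $2^d\varsigma\gamma^{(1-\beta)/2}\in[1,2)$. Along a subsequence this quantity tends to some $c_0$, and $(t-v)/\gamma$ tends to some $\theta$.

Taylor's formula in (1) gives
$$
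2^d\xi_i=r^{-1/2}\{\tilde p_i+o(1)\}+\eta_i,\qquad \tilde p_i=c_0M^{-\beta/2}(\bar aMw'+\bar\kappa w)(i+\theta). \tag{7}
$$
The deterministic term vanishes outside a fixed finite set.

The covariance of the noise $\eta$ is at most that of a stationary sequence with uniformly bounded spectral density. The autocovariances of that sequence converge to those of
$$
\varphi(\omega)=c_0^2f_0(0)\sum_{n\in\mathbb Z}\hat w(\omega+2\pi n)^2|\omega+2\pi n|^\beta .
$$
To see this, note that Poisson summation gives $\gamma^{-1}\sum_sw(s/\gamma)e^{-\mathrm is\nu/\gamma}=\sum_n\hat w(\nu+2\pi\gamma n)$. This tends to $\hat w(\nu)$ and is at most $C(1+|\nu|)^{-4}$ for $|\nu|\le\pi\gamma$.

Let $\mathsf p$ be the Fourier transform of $\tilde p$, and put $s=|\mathsf p|^2/\varphi$ and $u=\psi^{-1}(s)$. For $n\neq0$ and $|\omega|\le\pi$ we have $\hat w(\omega+2\pi n)\le C\omega^4/n^4$. Poisson summation for $\mathsf p$ then shows that $s(\nu/M)\to s_*(\nu)$ as $M\to\infty$, for each $\nu\ne0$ and uniformly in $\theta$. By Fatou's lemma we can fix $M$ so that, for every $\theta$,
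$$
\frac1{8\pi}\int_{-\pi}^\pi u^2\,d\omega>\Big(1-\frac\varepsilon4\Big)\frac{I_*}M. \tag{8}
$$

*Step 2: the value of a design.* For a fixed design put $h=\lambda_0k_1$ and $W_\tau=\sum_{l:\tau_l>\tau}|\hat k_l|^2$. Suppose that $W_0>0$ everywhere. Define
$$
\Gamma=\sup_{g\ge0}\Big\{\frac{|\hat h|^2g}{1+W_0g}-\int_0^\infty\log(1+W_\tau g)\,d\tau\Big\},
$$
$$
\mathcal V=\frac1{4\pi}\int_{-\pi}^\pi\Big\{2\operatorname{Re}(\hat h\,\mathsf p)-W_0|\mathsf p|^2-\varphi\int_0^\infty e^\tau W_\tau\,d\tau-\Gamma\Big\}d\omega .
$$
The design uses data within $O(1/\rho)=o(b)$ of $v$, so it is eventually a candidate.

The supremum defining $\Gamma$ can be restricted to a bounded range of $g$, so $\Gamma$ is continuous in $\omega$. Since $rmn_l\ge\tau_l$, each supremum in $\Psi$ is at most $\Gamma(\omega)/(rm)$. As $m\to\infty$, Riemann summation gives
$$
r\Psi\le\frac1{4\pi}\int\Gamma\,d\omega+o(1).
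$$

By (7), $r2^dU\to(h*\tilde p)_0$ in probability. Now consider $r4^dQ$. Its deterministic part tends to $(2\pi)^{-1}\int W_0|\mathsf p|^2$, and its cross term is $O_{\mathbb P}(r^{1/2})$. Its noise part is $r$ times the squared norm of a Gaussian vector of dimension $O(1/r)$ with bounded covariance norm. That part therefore has variance $O(r)$. Because $rm\to0$, its mean is at most
$$
\sum_l(e^{\tau_l}-1)\frac1{2\pi}\int|\hat k_l|^2\varphi\,d\omega+o(1).
$$
Combining these facts,
$$
r\log T\ge\mathcal V-o_{\mathbb P}(1). \tag{9}
$$

*Step 3: the ideal design.* Fix $\delta>0$. On $\delta\le|\omega|\le\pi$, where $\varphi$ is continuous and positive, set
$$
\hat h^\circ=\overline{\mathsf p}/\varphi,\qquad W^\circ_\tau=(e^{-\tau}-e^{-u})_+/\varphi .
$$
Set both equal to zero elsewhere.

Differentiate the expression defining $\Gamma$ with respect to $g$, and multiply by $(1+W_0^\circ g)^2$. The result is
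$$
\frac s\varphi-\int_0^uW_\tau^\circ\,\frac{(1+W_0^\circ g)^2}{1+W_\tau^\circ g}\,d\tau .
$$
It is nonincreasing in $g$, since $W^\circ_\tau\le W^\circ_0$. At $g=\varphi e^u$ it equals $\{s-\psi(u)\}/\varphi=0$. This $g$ is therefore a global maximizer, and $\Gamma=s-u^2/2$. The integrand of $\mathcal V$ becomes
$$
2s-(1-e^{-u})s-(u-1+e^{-u})-(s-u^2/2)=u^2/2 .
$$
By (8), for small $\delta$ the ideal value exceeds $(1-\varepsilon/4)I_*/M$.

*Step 4: approximation.* The quantity $\Gamma$ decreases when the $W_\tau$ increase. Changing $|\hat h|^2$ by an amount $\Delta$ changes $\Gamma$ by at most $|\Delta|/W_0$.

Take a fine rational grid of durations covering the bounded support of $\tau\mapsto W^\circ_\tau$. The decrement of $W^\circ_\tau$ over each grid cell is a nonnegative, even, piecewise continuous function of $\omega$. By the Weierstrass and Fejér–Riesz theorems, it has a strictly positive majorant $|\hat k_l|^2$ with rational $k_l$ and arbitrarily small integrated excess. Give $k_l$ the right endpoint of its cell as duration.

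Then $W_\tau\ge W_\tau^\circ$ and $\min W_0>0$, and the loss in $\mathcal V$ is arbitrarily small. Next choose a rational finite filter $h$ with $\hat h$ close enough to $\hat h^\circ$ in $L^2$. Finally add the filter $k_1=h/\lambda_0$, with duration one and $\lambda_0$ large. This gives a fixed design with $\mathcal V>(1-\varepsilon/3)I_*/M$.

By (9), $\log T\ge(1-\varepsilon/2)D$ with probability tending to one. Since $E$ is nondecreasing in $T$ and $\lambda^2=O(D)$, it follows that $\log E\ge(1-\varepsilon/2)D-O(\log D)$. Also
$$
\log\frac b{L\pi_c}=\log\frac b\gamma+O(\log\log D)=\log(b\rho)+O(\log D)=o(D).
$$
The proposition follows. ∎

### A.5 Proof of Proposition 2

If the assertion failed infinitely often, it would fail along a subsequence as in Lemma 3. We therefore work along such a subsequence. Write $\gamma=\gamma_*$ and $r=\rho\gamma$. Then $rD\to I_*$ and $\log(b/\gamma)=o(D)$.

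*Step 1: construction.* A vector $c$ of length $n=2b+1$ satisfies $|\hat c|^2\le n\|c\|^2$. So at least half of its spectral mass lies in $|\omega|\ge\pi/(2n)$. Hence $\Sigma_f\ge c_1b^{-\beta}I$ for a constant $c_1>0$.

Fix $\delta\in(0,\frac12)$ and a partition $\nu_0<\dots<\nu_B$ with $0<\nu_0<1$. Divide the frequencies into

- the low band, $\gamma|\omega|<\nu_0$;
- the middle bands, $\nu_{l-1}\le\gamma|\omega|<\nu_l$ for $1\le l\le B$;
- the high band, $\gamma|\omega|\ge\nu_B$.

Let $\Pi_0,\Pi_1,\dots,\Pi_B$ be the orthogonal projections of $\ell^2(\mathbb Z)$ onto the low and middle bands.

On middle band $l$, let $\tilde f$ be the constant $f_l=(1-\delta)\inf f$, the infimum being over that band. Elsewhere let $\tilde f=(1-\delta)f+\frac12\delta c_1b^{-\beta}$. Let $\Theta$ be the convolution with symbol $\tilde f^{1/2}$, and put $q=\Theta^{-1}p$.

Define
$$
s_l=(1+\delta)\frac{\bar a^2\nu_l^2+\bar\kappa^2}{(1-\delta)f_0(0)\nu_{l-1}^\beta},\qquad u_l=\psi^{-1}(s_l).
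$$
Eventually $\rho|\hat q|^2\le s_l$ on band $l$. With $m=\lceil(\gamma/\rho)^{1/2}\rceil$, put
$$
g_l(t)=(e^{u_l-\rho(t+m)}-1)_+\mathbf 1_{\{t\ge-m\}}\quad(1\le l\le B),\qquad g_0(t)=\rho e^{-\rho t}\mathbf 1_{\{t\ge0\}} .
$$
Let $Z,Z^0,\dots,Z^B$ be independent standard white noises, and set
$$
\zeta^0=\Theta Z,\qquad \zeta^1=\Theta\eta,\qquad \eta=(\Pi_0q)*(g_0^{1/2}Z^0)+\sum_{l=1}^B\Pi_l(g_l^{1/2}Z^l).
$$

*Step 2: proof of (a).* The band components of $Z$ are independent. In middle band $l$, the sum in (a) has the law of $\Theta\Pi_l(\sigma Z)$, where $\sigma^2$ is one plus the sum of the translates of $g_l$. These translates have disjoint supports, so $\sigma_{t+1}^2\ge e^{-\rho}\sigma_t^2$.

The remaining components are either stationary or filters of translates of $g_0^{1/2}Z^0$. Lemma 1 gives (a).

*Step 3: proof of (b).* We have $|a|/\gamma+|\kappa|\le C\rho^{-1/2}\gamma^{-\beta/2}$. Let $\Pi_l(t)$ denote the convolution kernel of $\Pi_l$. Integration by parts gives, for $0\le l\le B$,
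$$
|\Pi_l(t)|\le C\min(\gamma^{-1},|t|^{-1}),\qquad |(\Pi_lp)_t|\le C\rho^{-1/2}\gamma^{-\beta/2}\min(\gamma^{-1},|t|^{-1}). \tag{10}
$$

Let $|t|\ge b$. Each middle band contributes at most $C\gamma^{-\beta}\rho^{-1}t^{-2}$ to $\operatorname{Var}\zeta_t^1$. The low band contributes $\sum_sg_0(s)(\Pi_0p)_{t-s}^2$. Splitting this sum at $s=|t|/2$ bounds it by $C\gamma^{-\beta}\rho^{-1}t^{-2}+C\gamma^{-\beta-1}e^{-\rho|t|/2}$. Hence
$$
\operatorname{Var}\zeta^1_t\le C\gamma^{-\beta-1}(\rho t)^{-2}.
$$

On $\{|t|\le b\}$, the covariance of all the translated bursts therefore has trace at most
$$
Cb\gamma^{-\beta-1}(\rho d)^{-2}\le Cb^{-\beta}(b\rho)^{-2}(b/\gamma)^{\beta-5}=o(b^{-\beta}).
$$
The covariance of $\zeta^0$ there is at most $(1-\delta)\Sigma_f+\frac12\delta c_1b^{-\beta}I$. Since $\Sigma_f\ge c_1b^{-\beta}I$, this proves (b).

*Step 4: the likelihood ratio.* The covariance $\mathsf R$ of $\eta$ is of trace class on $\ell^2$. In an eigenbasis of $\mathsf R$, with eigenvalues $\lambda_i$, the log likelihood ratio of $Z+q$ against $Z+\eta$, evaluated at $Z+q$, is
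$$
\frac12\sum_i\Big\{\log(1+\lambda_i)+\frac{(q_i+Z_i)^2}{1+\lambda_i}-Z_i^2\Big\}.
$$
Put $\chi(\lambda)=\log(1+\lambda)-\lambda/(1+\lambda)$. The mean of the log likelihood ratio is
$$
K=\tfrac12\operatorname{tr}\chi(\mathsf R)+\tfrac12q^\top(I+\mathsf R)^{-1}q .
$$
Its variance is at most $2K$, because $\chi(\lambda)\ge\frac12\lambda^2/(1+\lambda)^2$.

If $K\le(1+\varepsilon/2)D$, Chebyshev's inequality shows that the ratio exceeds $e^{(1+\varepsilon)D}$ with probability at most $12/(\varepsilon^2D)$. This gives (c). The operator $\mathsf R$ is block diagonal over the bands, so we bound their contributions to $K$ separately.

*Step 5: the middle bands.* Drop the index $l$. Here $\mathsf R=\Pi g\Pi$, with $g$ acting by multiplication. The function $\chi(\lambda)+\lambda^2/2$ is convex on $[0,\infty)$. Jensen's inequality in an eigenbasis of $\Pi g\Pi$, as in Laptev and Safarov (1996), gives
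$$
\operatorname{tr}\chi(\Pi g\Pi)\le\Pi(0)\sum_t\chi(g(t))+\frac14\sum_{s,t}\Pi(s-t)^2\{g(s)-g(t)\}^2 .
$$
The function $g$ has bounded variation and support of length $O(1/\rho)$. So $\sum_t\{g(t+k)-g(t)\}^2\le C\min(|k|,1/\rho)$. By (10), the double sum is $O(\log(1/r))=o(D)$. Also
$$
\rho\sum_t\chi(g(t))\to\int_0^u(\tau-1+e^{-\tau})\,d\tau=\frac{u^2}2-e^{-u}\psi(u).
$$

Next, with $q'=\Pi q$,
$$
q'^\top(I+\Pi g\Pi)^{-1}q'=\sup_{c=\Pi c}\{2c^\top q'-c^\top(1+g)c\}\le\sum_t\frac{q_t'^2}{1+g(t)} .
$$
By (10), the terms with $|t|>m$ sum to $O(1/(\rho m))=o(D)$. For $|t|\le m$ we have $1+g(t)\ge e^{u-o(1)}$. Moreover $\|q'\|^2\le\Pi(0)\psi(u)/\rho$. So the last display is at most $\Pi(0)e^{-u}\psi(u)/\rho+o(D)$.

The two terms involving $e^{-u}\psi(u)$ cancel. Since $\Pi_l(0)=(\nu_l-\nu_{l-1})/(\pi\gamma)$, the middle bands contribute at most
$$
\frac1{4\pi r}\sum_{l=1}^B(\nu_l-\nu_{l-1})u_l^2+o(D). \tag{11}
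$$

*Step 6: the low band.* Let $q^{(t)}$ be the translate of $\Pi_0q$ by $t$. Here $\mathsf R=\sum_tg_0(t)q^{(t)}q^{(t)\top}$. For $t\ge0$ define
$$
\begin{aligned}
M_t&=q^{(t)\top}\Big(I+\sum_{s>t}g_0(s)q^{(s)}q^{(s)\top}\Big)^{-1}q^{(t)}\\
&=\inf_k\Big\{\Big\|q^{(t)}-\sum_{s\ge1}k_sq^{(t+s)}\Big\|^2+\sum_{s\ge1}\frac{k_s^2}{g_0(t+s)}\Big\}.
\end{aligned}
$$
Adding the rank-one terms one at a time gives $\log\det(I+\mathsf R)=\sum_t\log\{1+g_0(t)M_t\}$. So twice the contribution of this band is at most $M_0+\sum_tg_0(t)M_t$.

For an integer $1\le\ell\le1/\rho$, let $\mathsf u$ be the uniform distribution on $\{1,\dots,\ell\}$. Define $k$ by $1-\hat k=(1-\hat{\mathsf u})^3$. Then $k$ is supported in $[1,3\ell]$, $\|k\|^2\le49/\ell$, and $|1-\hat k|\le(\ell|\omega|)^3$. By (6) and $\beta\le5$,
$$
g_0(t)M_t\le C\{\ell^{-1}+\gamma^{-1}e^{-\rho t}\nu_0^2(\ell/\gamma)^6\},
$$
where $C$ depends on neither $\delta$ nor the partition. The choice $\ell=\lfloor\min\{1/\rho,\ \gamma(e^{\rho t}/\nu_0^2)^{1/7}\}\rfloor$ gives
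$$
g_0(t)M_t\le C\{\rho+\gamma^{-1}\nu_0^{2/7}e^{-\rho t/7}\}.
$$

Use this bound for $t\le\rho^{-1}\log(2+\|q^{(0)}\|^2)$, and use $M_t\le\|q^{(0)}\|^2$ for larger $t$. The constant added to $\tilde f$ ensures that $\|q^{(0)}\|^2=O\{r^{-1}(b/\gamma)^\beta\}$, whose logarithm is $o(D)$. The low band therefore contributes at most $C\nu_0^{2/7}/r+o(D)$.

*Step 7: conclusion.* On the high band $\mathsf R=0$. Its contribution is at most $C/r$ times the integral of the right side of (6) over $|\nu|\ge\nu_B$.

Choose $\nu_0$ small and $\nu_B$ large, so that the low and high bands together contribute at most $\varepsilon D/8$ eventually. Then choose the partition fine and $\delta$ small. The Riemann sum (11) is then eventually at most $(1+\varepsilon/4)D$. Hence $K\le(1+\varepsilon/2)D$, as required. ∎

### A.6 Proofs of Theorems 3 and 4

*Theorem 3(i).* Call a break *good* if some candidate within $b/2$ of it has $\pi_cE_c\ge2/(\alpha J)$. Note that $1/J=(b/L)e^\Lambda$. Apply Proposition 1 with $D=(1+\varepsilon)\Lambda$ and with $\varepsilon/4$ in place of $\varepsilon$. Each break is good with probability tending to one, uniformly. So the fraction of good breaks tends to one in probability.

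Suppose that this fraction is at least $\frac12$. Choosing one such candidate for each good break gives an admissible set, so $R\ge J/2$. If one of these candidates were more than $b/2$ from every reported point, it could be added to the selected set, contradicting maximality. Hence every good break is detected.

*Theorem 3(ii).* We may assume that $D=\mathcal I(a,\kappa)=(1-\varepsilon)\Lambda$. For a smaller break, multiply the whole construction by a constant less than one. This preserves both membership in $\mathcal N(\rho)$ and regularity.

Take $d$ from Proposition 2, and consider the sites $id$ for $1\le i\le M=\lfloor L/d\rfloor-1$. By (C2), $\log(M/J)=\Lambda-o(\Lambda)$.

For $S\subset\{1,\dots,M\}$, define a law $\mathbb P_S$ as follows. Set $y_0=y_1=0$. Let $x$ be the sum of $\zeta^0$, a pulse $p$ at each site in $S$, and an independent copy of $\zeta^1$ at each other site. By (a), every $\mathbb P_S$ is in the model. By (b), its breaks are regular. By (c), after conditioning on the other bursts,
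$$
\mathbb P_S(A)\le e^{(1-\varepsilon^2)\Lambda}\,\mathbb P_{S\setminus\{i\}}(A)+o(1), \tag{12}
$$
uniformly over $S$, $i\in S$ and events $A$.

Let $A_i$ be the event that $R\le\Lambda J$ and that a point is reported within $b$ of site $i$. Under $\mathbb P_{S'}$, such points are distinct and false for distinct $i\notin S'$. FDR control therefore gives
$$
\sum_{i\notin S'}\mathbb P_{S'}(A_i)\le\mathbb E_{S'}\big(V\mathbf 1_{\{R\le\Lambda J\}}\big)\le\alpha\Lambda J. \tag{13}
$$
If $|S|=J$, the separation of reported points implies $R-V\le4J$. Hence $\mathbb P_S(R>\Lambda J)\le\alpha/(1-4/\Lambda)$.

Now draw $S$ uniformly among the sets of size $J$, and draw $i$ uniformly from $S$. Given $S'=S\setminus\{i\}$, the index $i$ is uniform on the remaining $M-J+1$ sites. By (12) and (13), the average power is at most
$$
\frac\alpha{1-4/\Lambda}+e^{(1-\varepsilon^2)\Lambda}\frac{\alpha\Lambda J}{M-J+1}+o(1)=\alpha+o(1).
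$$
This proves Theorem 3. ∎

*Theorem 4.* When there is no break, $\mathrm{FDR}=\mathbb P(R\ge1)$, so the level follows from Theorem 2. Under the alternative, Proposition 1 gives a candidate with $\pi_cE_c\ge\frac13e^{(1-\varepsilon/2)\mathcal I}\ge1/\alpha$, with probability tending to one. That candidate alone is admissible. This proves (i).

For (ii), apply Proposition 2 with $\varepsilon/2$, placing the origin at the break. By (b) with no bursts, $\Sigma_f-\operatorname{Cov}(\zeta^0)$ is a positive semidefinite Toeplitz matrix. Add an independent centered Gaussian vector with this covariance to both laws in (c). The first becomes the alternative, and the second remains in $\mathcal N(\rho)$. The power is therefore at most $\alpha e^{(1+\varepsilon/2)\mathcal I}+o(1)\to0$. ∎
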